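# Differential Parameter Inference in Exponential Family without Knowing the Sufficient Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Time score matching estimates the time derivative of the natural parameter of an exponential family, provided the sufficient statistics are given. We show that this derivative can be estimated, up to an unavoidable change of basis, when the statistics are unknown and the sample is too small to learn them. Our estimator uses only the times at which the same value recurs. The time scores of such coincidences satisfy a linear equation whose solution, unique up to scale, determines the differential parameter. The estimator solves one eigenvalue problem and is asymptotically normal. For a polynomial path with $r$ unknown statistics on $N$ states of comparable mass, under a nondegeneracy condition, the minimax error is $n^{-1/2}+(N^r/n^{r+1})^{1/2}$. The bounds match up to constants once this quantity is polylogarithmically small. The dynamics therefore need about $N^{r/(r+1)}$ samples, whereas the statistics need order $N$.

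## 1 Introduction

How a distribution changes is often easier to learn than the distribution itself. Williams et al. (2025) made this precise for an exponential family with a moving natural parameter $\theta(t)$. They estimate the differential parameter $\theta'(t)$ without modeling the static part of the density. Their method needs the sufficient statistics $f$ as an input, and they leave the choice of $f$ as an open challenge.

The obvious remedy is to learn $f$ first. However, $f$ is a function on the whole sample space, while $\theta'$ is a curve in a few dimensions. We ask whether the curve can be learned without the function, and at what cost.

We show that it can. If $r$ statistics drive the change, the useful information lies in groups of $r+1$ observations that share the value of $f$. That value need not be known. We prove three results.

1. **Identification.** The joint law of the times in such a group determines the differential parameter through a linear equation (Theorem 3.2).
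2. **Estimation and inference.** On any sample space, $J$ groups give error $O(J^{-1/2})$ and Gaussian confidence intervals. Imperfect grouping has only a second-order effect (Theorem 5.2 and Corollary 5.3).
3. **Optimality.** For polynomial paths on $N$ states, accuracy $\varepsilon\le(\log N)^{-r-2}$ has sample complexity
$$\Theta\big(\varepsilon^{-2}+N^{r/(r+1)}\varepsilon^{-2/(r+1)}\big)$$
(Theorem 5.4). The lower bound applies to every estimator.

## 2 Background

### 2.1 Time Score with Known Statistics

Let $q_t(dx)=\exp\{\langle\theta(t),f(x)\rangle-A(t)\}\,q_0(dx)$. Its time score is
$$\partial_t\log q_t(x)=\langle\theta'(t),f(x)\rangle-A'(t).\tag{1}$$
When $f$ is known, (1) is a linear model for $\theta'$. It can be fitted by integrating by parts in $t$ against a weight that vanishes at the endpoints (Hyvärinen, 2005; Choi et al., 2022; Williams et al., 2025).

### 2.2 Subspaces as Vectors of Minors

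Let $\alpha\in\mathbb R^{b\times r}$ have orthonormal columns $\alpha_1,\dots,\alpha_r$. Its $r\times r$ minors form the unit vector $\alpha_1\wedge\dots\wedge\alpha_r\in\wedge^r\mathbb R^b$. Up to sign, this Plücker vector determines the column space and is determined by it. We use the distance
$$d(\omega,\tilde\omega)=\min\{\|\omega-\tilde\omega\|,\ \|\omega+\tilde\omega\|\}.$$
On subspaces, $d$ is equivalent to the largest principal angle.

## 3 Formulation and Motivation

We observe independent pairs $(t_i,x_i)$, $i\le n$, where $t_i$ is uniform on $[0,1]$ and $x_i\sim q_{t_i}$, with
$$q_t(dx)=\exp\{\langle\theta(t),f(x)\rangle-A(t)\}\,q_0(dx),\qquad \theta(t)=\alpha^\top\phi(t).\tag{2}$$
The law $q_0$, the bounded map $f:\mathcal X\to\mathbb R^r$ and the rank-$r$ matrix $\alpha\in\mathbb R^{b\times r}$ are all unknown, and $1\le r<b$.

As in Williams et al. (2025), $\phi:[0,1]\to\mathbb R^b$ is a known basis. We take it real analytic, with $\phi(0)=0$ and linearly independent derivatives. The main examples are the *polynomial basis* $(t,\dots,t^b)$ and the *Fourier basis* $(\sin lt,\cos lt-1)_{l\le b/2}$. All static parameters are absorbed into $q_0$, so $r$ is at most the number of moving parameters.

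### 3.1 Learning the Path without the Statistics

Replacing $(\theta,f)$ by $(R\theta,R^{-\top}f)$ leaves (2) unchanged. Thus $\theta'$ is identifiable only up to an invertible matrix. We take the columns of $\alpha$ orthonormal and estimate
$$\omega^*=\alpha_1\wedge\dots\wedge\alpha_r .$$
For $r=1$, this means estimating the function $\theta'$ up to scale.

### 3.2 Time Score of a Coincidence

Given $x_1,\dots,x_n$, the times are independent, and $t_i$ has density $p_{f(x_i)}$, where
$$p_u(t)=\exp\{\langle\theta(t),u\rangle-A(t)\}/Z(u).$$
Suppose $m$ observations share a value $u$ of $f$, and $u$ has law $\nu$. Their times $\mathbf t=(t_1,\dots,t_m)$ have density $P_\nu(\mathbf t)=\int\prod_jp_u(t_j)\,\nu(du)$. Define
$$S(\mathbf t)=\sum_{j\le m}\theta(t_j),\qquad M(s)=\int e^{\langle s,u\rangle}Z(u)^{-m}\nu(du),\qquad \Lambda=\log M.$$
Then $K_\nu:=\log P_\nu=\Lambda(S)-\sum_jA(t_j)$, so
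$$\partial_jK_\nu=\langle\theta'(t_j),\nabla\Lambda(S)\rangle-A'(t_j).\tag{3}$$
This is (1) with $f(x)$ replaced by a vector common to all $j$. That vector has $r$ entries, so a determinant eliminates it once $m\ge r+1$.

For $\omega\in\wedge^p\mathbb R^b$, write $\omega[s_1,\dots,s_p]=\langle\omega,\phi'(s_1)\wedge\dots\wedge\phi'(s_p)\rangle$. For $p=r$, define
$$\mathcal W_\omega=\sum_{j=1}^{r+1}(-1)^{j-1}\,\omega[t_1,\dots,t_{j-1},t_{j+1},\dots,t_{r+1}]\;\partial_j,\qquad \mathcal D_\omega=\mathcal C\,\mathcal W_\omega .$$
The operator $\mathcal C$ removes the unknown function $A$. We use two variants, each with a notion of an *admissible* compactly supported law $\nu$.

- **Short tuples.** The basis is polynomial or Fourier, $m=r+1$, and $\mathcal C=L_1L_2$. Here $L_j$ is $\partial_j^b$ or $\prod_{l\le b/2}(\partial_j^2+l^2)$ respectively, so that $L_j\phi'(t_j)=0$. A law is admissible if the convex hull of its support is an $r$-dimensional polytope.
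- **Long tuples.** The basis is arbitrary, $m=2r+1$, and $\mathcal C=\partial_m$. A law is admissible if it is nondegenerate, meaning that no affine hyperplane contains its support.

**Proposition 3.1.** *The operator $\mathcal D_\omega$ annihilates every smooth function of the form $\sum_ja(t_j)$. For smooth $H:\mathbb R^r\to\mathbb R$,*
$$\mathcal W_\omega H(S)=\langle\nabla H(S),Q_\omega\rangle,\qquad Q_\omega=\big((\alpha_a\wedge\omega)[t_1,\dots,t_{r+1}]\big)_{a\le r}.$$
*Moreover, $Q_\omega\equiv0$ if and only if $\omega\in\mathbb R\omega^*$.*

In particular, $\mathcal D_{\omega^*}K_\nu=0$. The converse is the key to the method.

**Theorem 3.2 (Identification).** *In either variant, let $\nu$ be admissible. Then $\mathcal D_\omega K_\nu\equiv0$ on $[0,1]^m$ if and only if $\omega\in\mathbb R\omega^*$.*

Both results are proved in Appendix B. The equation is linear in $\omega$, and $\omega$ ranges over all of $\wedge^r\mathbb R^b$. No optimization over subspaces is needed.

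## 4 Estimator of Differential Parameters

### 4.1 Objective Function

Let $g(\mathbf t)=\prod_j\{t_j(1-t_j)\}^{b+1}$. For $y\in[0,1]^m$, let
$$\psi_\omega(y,\mathbf t)=\mathcal D_\omega^*\big[g(\mathbf t)e^{\langle y,\mathbf t\rangle}\big],$$
where $\mathcal D_\omega^*$ is the formal adjoint. The operator $\mathcal D_\omega$ has order at most $b+1$ in each variable, so integration by parts leaves no boundary terms:
$$(T_K\omega)(y):=\int K(\mathbf t)\,\psi_\omega(y,\mathbf t)\,d\mathbf t=\int g(\mathbf t)e^{\langle y,\mathbf t\rangle}\,\mathcal D_\omega K(\mathbf t)\,d\mathbf t.\tag{4}$$
This defines a linear map $T_K:\wedge^r\mathbb R^b\to L^2([0,1]^m)$. By Theorem 3.2 and uniqueness of Laplace transforms, the kernel of $T_{K_\nu}$ is $\mathbb R\omega^*$ for admissible $\nu$.

### 4.2 Sample Approximation

**Algorithm 1 (Coincidence time score matching).**

1. Using only $x_1,\dots,x_n$, form $J$ disjoint groups of $m$ similar observations. On a finite space, a state seen $n_x$ times gives $\lfloor n_x/m\rfloor$ groups.
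2. List the times of each group in uniformly random order, obtaining $\boldsymbol\tau_1,\dots,\boldsymbol\tau_J\in[0,1]^m$.
3. Compute their Legendre series density estimate $\hat P$, with degree $D=\lceil\log^2J\rceil$ in each variable.
4. Set $\hat T=T_{\log\hat P}$ and return $\hat\omega=\arg\min_{\|\omega\|=1}\|\hat T\omega\|$.

If $J<2$ or $\hat P$ is not positive on the cube, return any unit vector. Step 4 is a symmetric eigenvalue problem of size $\binom br$.

## 5 Theoretical Analysis

Notation is collected in Appendix A.

**Assumption 5.1.** For some $B\ge2$, we have $\|f(x)\|\le2B$ for all $x$. We also fix a nonempty $W_1$-compact set $\mathcal F$ of admissible laws on the ball of radius $B$.

The law of the statistics will only need to be close to $\mathcal F$. The estimator uses neither $B$ nor $\mathcal F$.

For short tuples, a nondegenerate law is admissible if it has finite support, has independent coordinates, or fills a cube. Admissible laws are therefore dense. When $r=1$, every nondegenerate law is admissible.

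### 5.1 Finite-sample Error on a General Sample Space

Let $\bar u_l$ be the mean of $f(x_i)$ over group $l$. Put
$$\nu=\frac1J\sum_l\delta_{\bar u_l},\qquad \varsigma_l^2=\sum_{i\in\text{group }l}\|f(x_i)-\bar u_l\|^2,\qquad\varsigma^2=\frac1J\sum_l\varsigma_l^2 .$$
Exact coincidences have $\varsigma=0$.

**Theorem 5.2.** *Under Assumption 5.1, there are $\delta_0,C>0$, depending only on $(\phi,r,B,\mathcal F)$, such that $J\ge2$ and $W_1(\nu,\mathcal F)\le\delta_0$ imply*
$$\mathbb E\big[d(\hat\omega,\omega^*)\mid x_1,\dots,x_n\big]\le C\,(J^{-1/2}+\varsigma^2).$$

For inference, let $\chi$ be an even function that is $C^1$ near $\omega^*$. Suppose its derivative at $\omega^*$ along some smooth curve of subspaces is nonzero. An example for $r=1$ is a relative speed $\theta'(t)/\theta'(t')$. Let $\hat T^+$ be the pseudoinverse of the restriction of $\hat T$ to $\hat\omega^\perp$, and set
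$$\hat\sigma^2=\frac1J\sum_l\Big\langle\nabla\chi(\hat\omega),\ \frac{\hat T^+\psi_{\hat\omega}(\cdot,\boldsymbol\tau_l)}{\hat P(\boldsymbol\tau_l)}\Big\rangle^2 .$$

**Corollary 5.3.** *Fix $\alpha$. Suppose the conditions of Theorem 5.2 hold, $J\to\infty$ and $\varsigma^2=o(J^{-1/2})$. Then, conditionally on the $x_i$,*
$$\sqrt J\,\{\chi(\hat\omega)-\chi(\omega^*)\}/\hat\sigma\ \Rightarrow\ \mathcal N(0,1).$$

The proofs are in Appendix C.

### 5.2 Minimax Rate on a Finite Sample Space

Let $\mathcal M_N(\delta)$ consist of the models (2) on $\mathcal X=\{1,\dots,N\}$ such that

- $\|f\|\le2B$ and $B^{-1}\le Nq_0(x)\le B$ for all $x$;
- the law of $f$ under $q_0$ is within $W_1$-distance $\delta$ of $\mathcal F$.

Define $n_m=\min\{n,\ n^m/N^{m-1}\}$.

**Theorem 5.4.** *Fix a sufficiently small $\delta>0$. There are $c,C,N_0>0$, independent of $n$ and $N$, for which the following hold.*

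*(a) In either variant,*
$$\sup_{\mathcal M_N(\delta)}\mathbb E\,d(\hat\omega,\omega^*)\le C\min\{1,n_m^{-1/2}\}.$$

*(b) For the polynomial basis, $N\ge N_0$ and $n\ge2$, every estimator $\tilde\omega$ satisfies*
$$\sup_{\mathcal M_N(\delta)}\mathbb E\,d(\tilde\omega,\omega^*)\ge c\min\{(\log n)^{-r-1},\ n_{r+1}^{-1/2}\}.$$
*This holds even if $q_0$ is known to be uniform.*

Part (a) is proved in Appendix D and part (b) in Appendix E.

**Remarks.** For polynomial paths, short tuples are minimax optimal up to constants whenever $n_{r+1}\ge(\log n)^{2r+2}$. They are optimal up to a polylogarithmic factor for all $n$. Long tuples give consistency from $n\gg N^{2r/(2r+1)}$ samples for every basis and every nondegenerate law of the statistics.

Both thresholds are $o(N)$, and $f$ cannot be learned at such sample sizes. Almost all states are unseen, and for uniform $q_0$ the likelihood is invariant under permuting the values of $f$ among unseen states.

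Suppose $f$ depends on $x$ only through a known summary, such as the coordinates touched by the change. The summary then follows (2) as well. In that case $N$ counts the values of the summary, whatever the dimension of $x$.

### 5.3 Continuous Sample Spaces and Unknown Rank

**Corollary 5.5.** *Let $\mathcal X=[0,1]^p$, and let $q_0$ have density between $B^{-1}$ and $B$. Let $f$ satisfy Assumption 5.1 and be $\beta$-Hölder with constant $B$, where $0<\beta\le1$. Suppose its law under $q_0$ is sufficiently close to $\mathcal F$. Form short tuples within the cells of a regular grid with $N\asymp n^{(r+1)p/(rp+4\beta)}$ cells. Then*
$$\mathbb E\,d(\hat\omega,\omega^*)\le C\big(n^{-1/2}+n^{-2\beta(r+1)/(rp+4\beta)}\big).$$

The second term is of smaller order than even the square of the usual rate $n^{-\beta/(2\beta+p)}$ for learning a Hölder function.

**Proposition 5.6.** *On $\mathcal M_N(\delta)$, run Algorithm 1 for candidate ranks $r'=1,2,\dots$, with $m=2r'+2$ and $\mathcal C=\partial_m$. Stop at the first $r'$ for which $\|\hat T\hat\omega\|\le J^{-1/4}$. If $\delta$ is sufficiently small and $n_{2r+2}\to\infty$, this selects $r$ with probability tending to one.*

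Both statements are proved in Appendix D.

## 6 Related Works

### 6.1 Differential Parameters and Learned Statistics

Direct estimators of change take the statistics as given, both for two samples (Kim et al., 2021) and in continuous time (Williams et al., 2025; Liu et al., 2025).

Models with both factors unknown appear as association models (Goodman, 1985), in sufficient dimensionality reduction (Globerson and Tishby, 2003), and as density ratio models with a learned basis (Zhang and Chen, 2022). Time-contrastive learning and its successors identify the statistics at the population level (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020). These approaches fit $f$. We know of no earlier estimator or minimax rate for the path in the regime where $f$ cannot be learned.

### 6.2 Grouped Observations and Coincidences

Our groups form a semiparametric mixture with sufficient statistic $S$. Estimating functions centered given such a statistic are classical (Lindsay, 1983; Amari and Kawanabe, 1997; see also Bonhomme, 2012), and our influence function is of this type. Vandermeulen and Scott (2019) study identification of finite mixtures from groups.

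The determinant behind $\mathcal W_\omega$ is related to the Jacobian argument of Koopman (1936). The long-tuple argument parallels the factor analysis condition of Anderson and Rubin (1956). The new step is global identification by a linear equation from only $r+1$ times, with $A$ unknown.

Sublinear estimation of low-dimensional targets appears in Tian et al. (2017) and Kong and Valiant (2018). The scale $N^{1-1/m}$ of $m$-fold collisions is familiar from Rényi entropy estimation (Acharya et al., 2017). Grouping within very small cells follows Robins et al. (2008).

Our lower bound uses Poissonized moment matching (Raskhodnikova et al., 2009; Wu and Yang, 2016). Here a continuum of moments must be matched across two different paths, which we do through Newton's identities.

## 7 Limitations and Future Works

The constants come from a compactness argument and are not explicit, and we have not studied the estimator numerically. We do not know whether short tuples need the polytope condition.

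The lower bound is a worst-case statement for polynomial paths on a finite space. Particular paths, other bases, and the setting of Corollary 5.5 may allow faster rates. Below $N^{r/(r+1)}$ samples, it excludes polynomial accuracy but not logarithmically slow convergence. Sharp rates for very uneven $q_0$ and for nonparametric paths remain open.

## References

- Acharya, J., Orlitsky, A., Suresh, A. T. and Tyagi, H. (2017). Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory*.
- Amari, S. and Kawanabe, M. (1997). Information geometry of estimating functions in semi-parametric statistical models. *Bernoulli*.
- Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Third Berkeley Symposium*.
- Bonhomme, S. (2012). Functional differencing. *Econometrica*.
- Choi, K., Meng, C., Song, Y. and Ermon, S. (2022). Density ratio estimation via infinitesimal classification. *AISTATS*.
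- Globerson, A. and Tishby, N. (2003). Sufficient dimensionality reduction. *JMLR*.
- Goodman, L. A. (1985). The analysis of cross-classified data having ordered and/or unordered categories. *Ann. Statist.*
- Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR*.
- Hyvärinen, A. and Morioka, H. (2016). Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*.
- Khemakhem, I., Kingma, D., Monti, R. and Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*.
- Kim, B., Liu, S. and Kolar, M. (2021). Two-sample inference for high-dimensional Markov networks. *JRSS B*.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Koopman, B. O. (1936). On distributions admitting a sufficient statistic. *Trans. AMS*.
- Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Ann. Statist.*
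- Liu, S., Wang, L. and Wang, Y. (2025). Guiding time-varying generative models with natural gradients on exponential family manifold. arXiv:2502.07650.
- Raskhodnikova, S., Ron, D., Shpilka, A. and Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
- Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.
- Vandermeulen, R. and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*
- Williams, D. J., Wang, L., Ying, Q., Liu, S. and Kolar, M. (2025). High-dimensional differential parameter inference in exponential family using time score matching. *AISTATS*. arXiv:2410.10637.
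- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.
- Zhang, A. G. and Chen, J. (2022). Density ratio model with data-adaptive basis function. *J. Multivariate Anal.*

## Appendix A: Notations

The symbol $\|\cdot\|$ denotes the Euclidean, $L^2$ or operator norm, and $W_1$ is the Wasserstein distance. Constants $c,C$ may change between lines. They never depend on $n$, $N$, $J$, $f$ or $q_0$, except in Appendix B, where the model is fixed. We write $\mu=\nabla M/M$.

## Appendix B: Identification

### B.1 Proof of Proposition 3.1

The $j$-th term of $\mathcal W_\omega\sum_ia(t_i)$ is $a'(t_j)$ times a function that is linear in $\phi'(t_i)$ for each $i\le r+1$, $i\ne j$. For short tuples, it is killed by $L_1$ if $j\ne1$ and by $L_2$ if $j=1$. For long tuples, it does not depend on $t_m$.

The formula for $\mathcal W_\omega H(S)$ follows from the chain rule and Laplace expansion.

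The vectors $\phi'(t)$ span $\mathbb R^b$. Hence $Q_\omega\equiv0$ exactly when $\alpha_a\wedge\omega=0$ for all $a$. Expand $\omega$ in a basis of $\mathbb R^b$ that extends $\alpha_1,\dots,\alpha_r$. The condition says that every nonzero term contains every $\alpha_a$, that is, $\omega\in\mathbb R\omega^*$. ∎

### B.2 Proof of Theorem 3.2

Put $Q=Q_\omega$ and $F=\langle\mu(S),Q\rangle$. By Proposition 3.1, it suffices to show that $\mathcal CF\equiv0$ implies $Q\equiv0$.

**Long tuples.** The function $F$ is symmetric in its last $r$ arguments. Therefore
$$0=\partial_jF=\theta'(t_j)^\top\nabla^2\Lambda(S)\,Q(t_1,\dots,t_{r+1})\qquad(j>r+1).\tag{5}$$
Choose those $r$ arguments so that the vectors $\theta'(t_j)$ form a basis. The matrix $\nabla^2\Lambda$ is the covariance of a law with the same support as $\nu$, so it is invertible. Hence $Q\equiv0$.

**Short tuples.** The function $G=M\circ S$ is entire on $\mathbb C^{r+1}$, and $F=\mathcal W_\omega G/G$ is meromorphic. Since $F$ is alternating, analytic continuation gives $L_iL_jF=0$ for all $i\ne j$.

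We use the following fact twice. If one coordinate of $\mathbf t$ is fixed, the Jacobian of $S$ in the other $r$ coordinates is $\omega^*[\cdot]\not\equiv0$. So the image of that hyperplane under $S$ contains an open subset of $\mathbb C^r$.

*Step 1: $F$ is entire.* Otherwise its poles form a hypersurface inside $\{G=0\}$. Near a generic point of this hypersurface, $F=a/\eta^l$ with $l\ge1$, where $a$ and $\eta$ are holomorphic, $a\ne0$ and $d\eta\ne0$. The most singular term of $L_iL_jF$ is a nonzero constant times
$$a\,(\partial_i\eta)^b(\partial_j\eta)^b\,\eta^{-l-2b}.$$
Thus $\partial_i\eta\,\partial_j\eta=0$ on $\{\eta=0\}$ whenever $i\ne j$.

Choose $j$ with $\partial_j\eta\ne0$ at the point. All other partial derivatives then vanish on the hypersurface nearby, so it is locally a hyperplane $\{t_j=\text{const}\}$. Hence $G$ vanishes on that hyperplane, and $M$ vanishes on an open set. This contradicts $M(0)>0$.

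*Step 2: $F$ is a polynomial, or a trigonometric polynomial in the Fourier case.* Let $\gamma(R)$ be $R^b$ or $e^{bR}$ respectively. The function $v=\log|G|$ is subharmonic, finite at $0$, and at most $C\gamma(R)$ on the ball $\mathbb B_R$, for $R\ge1$. By the sub-mean inequality, the average of $|v|$ on $\mathbb B_R$ is at most $C\gamma(R)$.

The Riesz decomposition of a subharmonic function gives the standard estimate
$$\|\nabla v\|_{L^1(\mathbb B_R)}\le CR^{-1}\|v\|_{L^1(\mathbb B_{2R})}.$$
Since $|\partial_jG/G|\le\|\nabla v\|$, we have $|F|\le C\gamma(R)^r\|\nabla v\|$ almost everywhere on $\mathbb B_R$. The mean value property of $F$ now gives $|F|\le C\gamma(4R)^{r+1}$ on $\mathbb B_R$.

In the polynomial case, Liouville's theorem proves the claim. In the Fourier case, $F$ is $2\pi$-periodic in each variable and of exponential type, so its Fourier series is finite.

*Step 3: if $Q\not\equiv0$, then $\mu$ satisfies a polynomial relation.* In the variables $z_j=t_j$, or $z_j=e^{it_j}$, the functions $F,Q,S$ are rational. Pick a coordinate $Q_a\not\equiv0$, and fix $z_{r+1}$ so that it remains nonzero.

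Then $S$ is a dominant rational map from $\mathbb C^r$ to $\mathbb C^r$. Its generic fiber is finite and nonempty, and avoids the zeros of $Q_a$. The sum of a rational function over the fiber above $s$ is rational in $s$, being a field trace.

Sum the identity $\langle\mu(s),Q/Q_a\rangle=F/Q_a$ over the fiber. The coefficient of $\mu_a$ is the size of the fiber, which is nonzero. Clearing denominators gives
$$\langle\mu(s),\xi(s)\rangle=\xi_0(s),\tag{6}$$
where $\xi$ is a nonzero vector of complex polynomials and $\xi_0$ is a polynomial. By continuity, (6) holds for all real $s$.

*Step 4: relation (6) is impossible.* Let $e$ be the largest degree in $(\xi,\xi_0)$, and let $(\bar\xi,\bar\xi_0)\ne0$ be the homogeneous part of degree $e$.

Let $u$ be a vertex of the polytope. There is a nonempty open set of real $s$ for which $u$ uniquely maximizes $\langle s,\cdot\rangle$ on the support of $\nu$. For such $s$, the tilted mean $\mu(Rs)$ tends to $u$ as $R\to\infty$. Evaluate (6) at $Rs$, divide by $R^e$ and take the limit:
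$$\langle u,\bar\xi(s)\rangle=\bar\xi_0(s).$$
This polynomial identity holds on an open set, hence for all $s$. It holds for every vertex, and the vertices affinely span $\mathbb R^r$. So $(\bar\xi,\bar\xi_0)=0$, a contradiction. Therefore $Q\equiv0$. ∎

## Appendix C: Finite-sample Error and Normality

We condition on the $x_i$ and on the groups. The tuples $\boldsymbol\tau_l$ are then independent. Let $P$ be the average of their densities, and let $T=T_{K_\nu}$.

### C.1 Proof of Theorem 5.2

*Uniform gap.* We claim that, for some $\delta_0,\kappa>0$,
$$\|T\omega\|\ge\kappa\|\omega\|\quad\text{for all }\omega\perp\omega^*,\text{ whenever }W_1(\nu,\mathcal F)\le\delta_0.\tag{7}$$
By Proposition 3.1, $T=T_{\Lambda\circ S}$. This depends continuously on $(\alpha,\nu,Z)$. On the ball of radius $2B$, the possible functions $Z$ are uniformly Lipschitz and bounded above and away from zero.

If (7) failed, compactness would give a limit $(\alpha,\nu,Z)$ with $\nu\in\mathcal F$, and a unit vector $\omega\perp\omega^*$ with $T\omega=0$. Appendix B.2 uses only that $Z^{-m}\nu$ is a finite measure with admissible support. It therefore applies to the limit and gives a contradiction.

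*Imperfect groups.* The density of a tuple is the symmetrization of $\prod_jp_{u_j}(t_j)$. It is symmetric in $u_1,\dots,u_m$, with bounded second derivatives. In its expansion at $(\bar u_l,\dots,\bar u_l)$, the linear term vanishes because $\sum_j(u_j-\bar u_l)=0$. So the density equals $p_{\bar u_l}^{\otimes m}+O(\varsigma_l^2)$, and
$$\|P-P_\nu\|_\infty\le C\varsigma^2.\tag{8}$$

*Density estimation.* On a fixed complex neighborhood of $[0,1]$, we have $|\mathrm{Im}\langle\theta(t),f(x)\rangle|\le1$. There the real part of $e^{A(t)}=\int e^{\langle\theta(t),f\rangle}dq_0$ is bounded away from zero.

It follows that $P$ is analytic and uniformly bounded near the cube, and that $P,P_\nu\ge c_0>0$ on the cube. For unit $\omega$, the function $\psi_\omega(y,\cdot)/P$ is likewise analytic and uniformly bounded on a smaller fixed neighborhood. The Legendre series of both functions converge geometrically in the supremum norm. Truncating at degree $D$ thus costs at most $C/J$.

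There are $(D+1)^m$ orthonormal basis functions, each bounded by $(2D+1)^{m/2}$. Hence $\eta=\|\hat P-P\|_\infty$ satisfies
$$\mathbb E\eta^2\le CD^{4m}/J.$$
The event $\{\eta>c_0/2\}$ has probability of at most the same order, and we work on its complement.

*Linearization.* Put $\mathcal E=\hat T-T$. Taking $K=1$ in (4) gives $\int\psi_\omega\,d\mathbf t=0$. Expanding the logarithm and using (8), we get for unit $\omega$
$$(\mathcal E\omega)(y)=\int\frac{\psi_\omega}{P}\hat P\,d\mathbf t+O(\eta^2+\varsigma^2)=\frac1J\sum_l\frac{\psi_\omega(y,\boldsymbol\tau_l)}{P(\boldsymbol\tau_l)}+O(J^{-1}+\eta^2+\varsigma^2).\tag{9}$$
The second equality holds because the integral is the empirical mean of the truncated series of $\psi_\omega/P$. The average in (9) has mean zero and variance at most $C/J$. Thus $\|\mathcal E\|$ has expectation at most $C(J^{-1/2}+\varsigma^2)$ on our event.

Finally, since $T\omega^*=0$,
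$$\|T\hat\omega\|\le\|\hat T\hat\omega\|+\|\mathcal E\|\le\|\hat T\omega^*\|+\|\mathcal E\|\le2\|\mathcal E\|.$$
By (7), $d(\hat\omega,\omega^*)\le2\sqrt2\,\|\mathcal E\|/\kappa$. The loss is bounded on the exceptional event, and the theorem follows. ∎

### C.2 Proof of Corollary 5.3

Choose the sign of $\hat\omega$ so that $\Delta=\hat\omega-\omega^*=O(\|\mathcal E\|)$. We have $\hat T^*\hat T\hat\omega=\|\hat T\hat\omega\|^2\hat\omega$ and $\|\hat T\hat\omega\|\le\|\mathcal E\|$. Therefore
$$T^*(T\Delta+\mathcal E\omega^*)=O(\|\mathcal E\|^2),\qquad\langle\Delta,\omega^*\rangle=-\|\Delta\|^2/2.$$
With (7), (8) and (9), this gives
$$\Delta=\frac1J\sum_l\Upsilon(\boldsymbol\tau_l)+o_{\mathbb P}(J^{-1/2}),\qquad\Upsilon(\mathbf t)=-\frac{T^+\psi_{\omega^*}(\cdot,\mathbf t)}{P_\nu(\mathbf t)},$$
where $T^+$ is the pseudoinverse of $T$.

The function $\Upsilon$ is uniformly bounded. It has mean zero under every $p_u^{\otimes m}$, because $p_u^{\otimes m}/P_\nu$ is a function of $S$ and is killed by $\mathcal D_{\omega^*}$.

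Put $e=\nabla\chi(\omega^*)$ and $\sigma^2=\int\langle e,\Upsilon\rangle^2P_\nu$. The variables $\langle e,\Upsilon(\boldsymbol\tau_l)\rangle$ have means $O(\varsigma_l^2)$ and average variance $\sigma^2+O(\varsigma^2)$.

To bound $\sigma$ below, take a curve $\alpha_h$ of orthonormal frames through $\alpha$ whose Plücker vectors $\omega_h$ satisfy $\langle e,\dot\omega\rangle\ne0$ at $h=0$. Let $K_h=\Lambda(\alpha_h^\top\sum_j\phi(t_j))$. Differentiating $T_{K_h}\omega_h=0$ gives $T\dot\omega=-T_{\dot K}\omega^*$. Since $\dot\omega\perp\omega^*$,
$$\int\Upsilon\,\dot K\,P_\nu=T^+T\dot\omega=\dot\omega.$$
As $\dot K$ is uniformly bounded, Cauchy–Schwarz gives $\sigma\ge c$.

Lindeberg's theorem and the delta method now prove the claim with $\sigma$ in place of $\hat\sigma$. The plug-in version of $\Upsilon$ is uniformly consistent, so $\hat\sigma/\sigma\to1$ in probability. ∎

## Appendix D: Upper Bounds for Finite and Continuous Spaces

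### D.1 Proof of Theorem 5.4(a)

We may assume that $n_m$ exceeds a large constant. Put $J_x=\lfloor n_x/m\rfloor$. Each $n_x$ is binomial with success probability $a_x\asymp1/N$.

We have $J_x\le\min\{n_x,\binom{n_x}m\}$. If $na_x\le2m$, then $\mathbb P(n_x\ge m)\ge c(na_x)^m$. Otherwise, $\mathbb EJ_x\ge na_x/(2m)$. Hence
$$\mathbb EJ_x\asymp n_m/N,\qquad\mathbb EJ\asymp n_m.$$

Let $\bar\nu=\sum_x(\mathbb EJ_x)\delta_{f(x)}/\mathbb EJ$. Its density with respect to the law of $f$ under $q_0$ lies in $[C_1^{-1},C_1]$, where $C_1$ does not depend on $\delta$. Reweighting an optimal coupling by this density gives $W_1(\bar\nu,\mathcal F')\le C_1\delta$, where
$$\mathcal F'=\{\text{laws }\pi:\ C_1^{-1}\pi_0\le\pi\le C_1\pi_0\text{ for some }\pi_0\in\mathcal F\}.$$
This is a compact set of admissible laws.

Let $|h|\le1$. Deleting observation $i$ changes $\sum_xJ_xh(f(x))$ by at most one, and only if $m$ divides $n_{x_i}$. At most $mJ$ observations have this property. The Efron–Stein inequality gives
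$$\operatorname{Var}\sum_xJ_xh(f(x))\le m\,\mathbb EJ.$$
Apply Chebyshev's inequality to $h=1$ and to a finite net of Lipschitz functions. Outside an event of probability $C/n_m$, we obtain $J\ge\mathbb EJ/2$ and $W_1(\nu,\bar\nu)\le\delta$. For small $\delta$, Theorem 5.2 applies with $\mathcal F'$ and $\varsigma=0$. ∎

### D.2 Proof of Corollary 5.5

Apply the argument of D.1 to the cells, replacing $f$ by its values at the cell centers. This moves each law by at most $CN^{-\beta/p}$ in $W_1$. Also, $\varsigma^2\le CN^{-2\beta/p}$. Theorem 5.2 bounds the risk by
$$C\{n^{-1/2}+(N^r/n^{r+1})^{1/2}+N^{-2\beta/p}\}.$$
The stated $N$ balances the last two terms. ∎

### D.3 Proof of Proposition 5.6

At $r'=r$, the kernel of $T$ contains $\omega^*$.

Now let $r'<r$ and $T\omega=0$. Then (5) holds, with $r'$ in place of $r$, for the last $r'+1$ variables. Set these equal to the first $r'+1$ variables. Since $Q$ is a linear combination of $\theta'(t_1),\dots,\theta'(t_{r'+1})$, we get $Q^\top\nabla^2\Lambda\,Q=0$. Thus $Q\equiv0$, so $\alpha_a\wedge\omega=0$ for all $a\le r$. As $\omega$ has degree $r'<r$, this forces $\omega=0$.

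The compactness argument for (7) now bounds the least singular value of $T$ away from zero for $r'<r$. For every $r'\le r$, we have $n_{2r'+2}\to\infty$. Sections C.1 and D.1 then give $J\to\infty$ in probability and $\|\mathcal E\|=O_{\mathbb P}(J^{-1/2})$. So the threshold $J^{-1/4}$ separates $r'<r$ from $r'=r$. ∎

## Appendix E: Proof of Theorem 5.4(b)

Take $q_0$ uniform and fix $\pi_0\in\mathcal F$. We compare the paths
$$\theta^0(t)=(t,\dots,t^r),\qquad\theta^1(t)=\theta^0(t)+\varepsilon t^{r+1}e_r,\qquad0<\varepsilon\le1/2.$$
Their Plücker vectors are at distance at least $\varepsilon/2$. Normalizing the last column of $\alpha$ under $\theta^1$ multiplies $f_r$ by $\sqrt{1+\varepsilon^2}$.

For large $N$, the class is nonempty. With the same $f$ under both normalized paths, one observation has Kullback–Leibler divergence at most $C\varepsilon^2$. Le Cam's two-point method gives the lower bound $cn^{-1/2}$. This proves the theorem when $n$ is bounded, and when $n\ge c_1N$ for any fixed $c_1>0$.

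It remains to treat large $n$ with $n\le c_1N$. Set
$$k=\lceil\log n\rceil,\qquad\varepsilon=c_2\min\{k^{-r-1},\ n_{r+1}^{-1/2}\},$$
where $c_1,c_2$ are small constants. Then $\varepsilon\ge1/n$ for large $n$.

By Newton's identities, the $(r+1)$-th power sum of $r$ numbers is a polynomial $\Gamma$ in their first $r$ power sums. It has degree at most $r+1$, and $\Gamma(0)=0$. Padding with zeros, we obtain for every $j\le r$
$$\sum_{l\le j}\theta^1(t_l)=s+\varepsilon\Gamma(s)e_r,\qquad\text{where }s=\sum_{l\le j}\theta^0(t_l).\tag{10}$$
The next lemma absorbs this change of variables into the law of $f$.

### E.1 Matching Priors

**Lemma E.1.** *There are laws $\pi^0,\pi^1$ on the ball of radius $B+1$, with $W_1(\pi^i,\pi_0)\le Ck^{-1/2}$, whose Laplace transforms satisfy*
$$|M^0(s)-M^1(s+\varepsilon\Gamma(s)e_r)|\le Cn^{-3}\qquad(\|s\|\le r^{3/2}),\tag{11}$$
$$|M^0(s)-M^1(s)|\le C\varepsilon e^{C\|s\|}\qquad(s\in\mathbb R^r).\tag{12}$$

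*Proof.* Let $\varphi$ be the density of $\mathcal N(0,I/(C_0k))$, with $C_0=8(r+3)$. For $v$ in the support of $\pi_0$, define
$$h_v^1(u)=\varphi(u-v),\qquad h_v^0(u)=\sum_{l=0}^k\frac{\varepsilon^l}{l!}\,\Gamma(-\nabla)^l\big[u_r^l\varphi(u-v)\big].$$
Let $\bar M^i$ be the Laplace transform of $\int h_v^i\,\pi_0(dv)$. Integration by parts gives
$$\bar M^0(s)=\sum_{l=0}^k\frac{(\varepsilon\Gamma(s))^l}{l!}\,\partial_r^l\bar M^1(s).$$
This is a Taylor polynomial of $\bar M^1(s+\varepsilon\Gamma(s)e_r)$. For bounded $s$, its remainder is at most $C(C\varepsilon)^{k+1}\le Cn^{-3}$. So the $\bar M^i$ satisfy (11).

For $\|s\|\le k$, we have $\varepsilon|\Gamma(s)|\le1$ when $c_2$ is small. Hence
$$|\bar M^0(s)-\bar M^1(s)|\le\varepsilon|\Gamma(s)|\iint e^{|u_r|+\langle s,u\rangle}h_v^1(u)\,du\,\pi_0(dv)\le C\varepsilon e^{C\|s\|}.$$

It remains to obtain positivity and bounded support. Write $z=u-v$ and $y=1+\|z\|$. For $1\le l\le k$, consider the complex polydisc of radius $l/(ky)$ about $u$. On it, the function $w\mapsto w_r^l\varphi(w-v)$ is bounded by $(Cy)^l\varphi(z)$.

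The operator $\Gamma(-\nabla)^l$ involves derivatives of order at most $(r+1)l$, with absolute coefficients summing to at most $C^l$. By Cauchy's estimate, each derivative contributes a factor of at most $\{(r+1)ky\}^{(r+1)l}$. Thus
$$|h_v^0(u)-h_v^1(u)|\le\varphi(z)\sum_{l=1}^k\frac{(C\varepsilon k^{r+1}y^{r+2})^l}{l!}.$$
For small $c_2$, this has two consequences.

- On $\|z\|\le1$, the ratio $h_v^0/h_v^1$ lies in $[1/2,3/2]$.
- Everywhere, $|h_v^i(u)|\le e^{1+(r+2)k\|z\|}\varphi(z)$.

By the second bound, for $\|s\|\le k$,
$$\int_{\|z\|>1}e^{\langle s,u\rangle}|h_v^i(u)|\,du\le e^{1+B\|s\|}\int_{\|z\|>1}e^{(r+3)k\|z\|}\varphi(z)\,dz\le Ce^{B\|s\|}n^{-3}.$$

Define $\pi^i$ by restricting $h_v^i$ to $\|z\|\le1$, mixing over $v\sim\pi_0$, and normalizing. Since $\bar M^i(0)=1$,
$$|M^i(s)-\bar M^i(s)|\le Cn^{-3}e^{C\|s\|}\qquad(\|s\|\le k).$$
This proves (11), and (12) for $\|s\|\le k$. For $\|s\|>k$, inequality (12) follows from bounded support, because $\varepsilon e^{\|s\|}\ge1$. The Wasserstein bound follows from $h_v^i\le\frac32\varphi(z)$ on $\|z\|\le1$. ∎

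### E.2 Indistinguishability

Under hypothesis $i$, use the path $\theta^i$ and draw $f(1),\dots,f(N)$ independently from $\pi^i$. Since $N\ge n$, the normalized model belongs to $\mathcal M_N(\delta)$ with probability tending to one as $n\to\infty$.

*Poissonization.* Observe a Poisson process of rate $2n$ on $[0,1]$, with a mark drawn from $q_t$ at each point $t$. Except with probability $e^{-cn}$, it has at least $n$ points. Choosing $n$ of them at random then gives a sample from (2). So it suffices to bound the testing power in this experiment.

*Decoupling the states.* Put $\lambda=2n/N$ and $w(t)=1/M^1(\theta^1(t))$. For $j\ge0$, define
$$\rho_j^i(t_1,\dots,t_j)=M^i\Big(\sum_{l\le j}\theta^i(t_l)\Big)\prod_{l\le j}w(t_l).$$
Then $\rho_0^0=\rho_0^1=1$ and $\rho_1^1=1$. By (10), (11), (12) and bounded support,
$$|\rho_j^0-\rho_j^1|\le Cn^{-3}\quad(1\le j\le r),\qquad|\rho_j^0-\rho_j^1|\le C^j\varepsilon\quad(j>r).\tag{13}$$

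Consider an auxiliary experiment in which state $x$ generates a Poisson process with intensity $\lambda w(t)e^{\langle\theta^i(t),f(x)\rangle}$. Its marks also have law $q_t$. Its total intensity is $2n\,\zeta(t)$, where
$$\zeta(t)=\frac{w(t)}N\sum_xe^{\langle\theta^i(t),f(x)\rangle}.$$
Under the prior, $\zeta(t)$ has mean $\rho_1^i(t)=1+O(n^{-3})$ and variance $O(1/N)$.

The total variation distance between Poisson processes with intensities $a_1,a_2$ is at most $\|\sqrt{a_1}-\sqrt{a_2}\|_{L^2}$. Under each prior, the two experiments therefore differ by at most $C\sqrt{c_1}+o(1)$.

*One state.* In the auxiliary experiment, the $N$ states are independent and identically distributed, even after averaging over the prior. The density of seeing exactly the points $t_1,\dots,t_j$ at one state, with respect to $d\mathbf t/j!$, is
$$\mathsf p_j^i=\lambda^j\int\exp\Big\{-\lambda\int_0^1we^{\langle\theta^i,u\rangle}dt\Big\}\prod_{l\le j}w(t_l)e^{\langle\theta^i(t_l),u\rangle}\ \pi^i(du).$$
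Since $\lambda\le1$ and $u$ is bounded, $\mathsf p_j^i\ge C^{-j-1}\lambda^j$. Expanding the exponential gives
$$\mathsf p_j^i=\sum_{l\ge0}\frac{(-1)^l\lambda^{j+l}}{l!}\int\rho_{j+l}^i\,dt_{j+1}\cdots dt_{j+l}.$$
By (13),
$$|\mathsf p_j^0-\mathsf p_j^1|\le C^{j+1}\big(\varepsilon\lambda^{\max(j,r+1)}+n^{-3}\lambda^{\max(j,1)}\big).$$
So the chi-square divergence for one state is
$$\sum_{j\ge0}\frac1{j!}\int\frac{(\mathsf p_j^0-\mathsf p_j^1)^2}{\mathsf p_j^1}\,d\mathbf t\le C\big(\varepsilon^2\lambda^{r+1}+n^{-6}\lambda\big).$$

*Conclusion.* For all $N$ states together, the chi-square divergence is at most
$$\exp\{C(\varepsilon^2n_{r+1}+n^{-5})\}-1\le e^{Cc_2^2}-1+o(1).$$
Choose $c_1,c_2$ small and $n$ large. The two mixture laws of the original sample are then within total variation $1/4$, and each prior gives mass at least $7/8$ to $\mathcal M_N(\delta)$. The two targets are at least $\varepsilon/2$ apart. Le Cam's method gives risk at least $c\varepsilon$, as claimed. ∎
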